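\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dag}{\mathcal{D}_{\lambda,\delta}}
\newcommand{\Dhat}{\widehat{\mathcal{D}}_{\lambda,\delta}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Exact Order of Total Positivity\\ of the Dagum Spectral Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral density of the Dagum covariance $1-(r^\delta/(1+r^\delta))^\lambda$ has known expansions at low and at high frequencies. For $0<\delta\le2$ and $0<\delta\lambda\le2$, and in every dimension $d$, we determine how far these can be improved to statements that hold at all frequencies.

We find the exact order of total positivity of the spectral density as a scale kernel. The order is explicit, does not depend on $d$, and jumps along resonance curves. We also decide which truncations of the two expansions are global one-sided bounds. For $\delta<1$ and $\delta\lambda<2$, the density is concave on a log--log scale, and lies below its high-frequency asymptote, exactly when the fractal dimension and the Hurst coefficient satisfy $D+H\ge d+1$.

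The same method gives the exact order of total positivity of the Wright function $\phi(-\alpha,\beta;-t)$ for all $0<\alpha<1$ and $\beta\ge0$. This extends Simon's solution of Karlin's problem on positive stable laws, and the classification at order two by Ferreira and Simon.
\end{abstract}

\section{Introduction}

The Dagum family \cite{PMZP} is, together with the generalized Cauchy family \cite{GS}, a standard model for isotropic Gaussian fields whose fractal dimension $D$ and Hurst coefficient $H$ are chosen separately. Conditions for its validity in all dimensions were given by Berg, Mateu and Porcu \cite{BMP}. Following the work of Lim and Teo \cite{LT} on the Cauchy family, Faouzi, Porcu, Kondrashuk and Malyarenko \cite{FPKM} expressed the Dagum spectral density through two Fox--Wright series. They also found its power-law behaviour at the origin and its asymptotic series at infinity.

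These results do not say how the density passes from one power law to the other. One would like to know whether its slope on a log--log plot changes monotonically, and whether the asymptotic formulas are in fact inequalities. The answer can be negative even for a very regular covariance. In turbulence, a smooth crossover in physical space is known to produce an overshoot of the spectrum above its asymptote, called a bottleneck \cite{LM}.

Total positivity \cite{Karlin} provides a scale for such questions. Order one is nonnegativity, and order two is concavity on a log--log plot. Strict total positivity of order $n$ implies that a nontrivial combination of $n$ rescaled copies of the density has at most $n-1$ zeros. We compute the exact order for the Dagum density when $\delta\le2$ and $\delta\lambda\le2$. In the same range we count the sign changes of every remainder in the expansions of \cite{FPKM}. Among models with $\delta<1$ and $\delta\lambda<2$, the boundary between those with and without a bottleneck turns out to be the line $D+H=d+1$ of self-affine fields.

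The closest earlier results concern stable laws and Wright functions. Simon \cite{Simon16} solved a problem of Karlin by showing that the positive $\alpha$-stable kernel is totally positive of order $n$ if and only if $\alpha\le1/n$ or $1/\alpha$ is an integer. He also studied isotropic stable kernels. The positive case corresponds to the Wright function $\phi(-\alpha,\beta;-t)$ with $\beta=0$ or, equivalently, $\beta=1-\alpha$. For general $\beta\ge0$, Ferreira and Simon \cite{FS} settled order two: it holds if and only if $\beta\ge\alpha$, or $\beta=0$ and $\alpha\le1/2$. The Dagum density is a scale mixture built from the Wright function with $\alpha=\delta/2$ and $\beta=1-\delta\lambda/2$, so both parameters are needed. We settle all orders for all $0<\alpha<1$ and $\beta\ge0$, without using either of these two theorems.

Our proof approximates the Wright function by polynomial multiples of $e^{-t}$. Their Wronskians are sums over nonintersecting lattice paths, in the tradition of \cite{KM,GV}. Some steps have negative weight, and the exclusion between paths prevents those steps from being taken. For the remainders we use a factorization into an exponential mixture and a P\'olya frequency function. That idea comes from the work of Simon \cite{Simon15} and Kwa\'snicki \cite{Kw} on bell-shaped functions.

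Section \ref{sec2} fixes notation and collects the classical facts that we need. Section \ref{sec3} states the results, and Section \ref{sec4} discusses them. The proofs are in the Appendix.

\section{Background Material}\label{sec2}

\subsection{The Dagum Family and its Spectral Density}

Let $\Phi_d$ be the class of continuous functions $\varphi$ on $[0,\infty)$, with $\varphi(0)=1$, such that $\varphi(\|\cdot\|)$ is positive definite on $\R^d$. The Dagum function is
\[
\Dag(r)=1-\left(\frac{r^\delta}{1+r^\delta}\right)^{\lambda},\qquad r\ge0,\quad \delta,\lambda>0 .
\]
Membership of $\Phi_d$ requires $\delta\lambda\le2$, since a characteristic function of the form $1+o(r^2)$ is constant. Theorem 9(i) of \cite{BMP}, applied to $\Dag(\sqrt{\cdot}\,)$, shows that $\Dag\in\Phi_d$ for every $d$ when
\begin{equation}\label{range}
0<\delta\le2,\qquad 0<\delta\lambda\le2 .
\end{equation}
The isotropic spectral density $\Dhat$ is the continuous function on $(0,\infty)$ with
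\[
\Dag(\|\boldsymbol r\|)=\int_{\R^d}e^{i\boldsymbol z\cdot\boldsymbol r}\,\Dhat(\|\boldsymbol z\|)\dd\boldsymbol z .
\]
Its existence is part of Lemma \ref{lem:mellin} below. The high-frequency expansion of \cite[Theorem 5]{FPKM} can be written as
\begin{equation}\label{high}
\Dhat(z)\sim\sum_{j\ge0}c_j\,z^{-d-s_j},\qquad s_j=\delta(\lambda+j),\qquad
c_j=\frac{(-1)^j\,\Gamma(\lambda+j)}{j!\,\Gamma(\lambda)}\,
\frac{2^{s_j-1}s_j\,\Gamma\big(\frac{d+s_j}2\big)}{\pi^{d/2}\,\Gamma\big(1-\frac{s_j}2\big)} .
\end{equation}
Note that $c_j=0$ exactly when $s_j$ is an even integer. In particular $c_0=0$ when $\delta\lambda=2$.

\subsection{Fractal Dimension and Hurst Coefficient}

We use the conventions of \cite{GS,FPKM}. Since $1-\Dag(r)\sim r^{\delta\lambda}$ at the origin, the associated Gaussian field has fractal dimension $D=d+1-\delta\lambda/2$. Since $\Dag(r)\sim\lambda r^{-\delta}$ at infinity, its Hurst coefficient is $H=1-\delta/2$ when $\delta<1$. Self-affinity corresponds to the relation $D+H=d+1$.

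\subsection{Total Positivity and Wright Functions}

The \emph{minors of order $n$} of a continuous function $f$ on $\R$ are the determinants
\[
\det[f(x_i-y_j)]_{i,j=1}^n,\qquad x_1<\dots<x_n,\quad y_1<\dots<y_n .
\]
We write $f\in\mathrm{PF}_n$ if all minors of order at most $n$ are nonnegative. The following facts can be found in \cite{Karlin}.
\begin{enumerate}
\item[(P1)] The class $\mathrm{PF}_n$ is preserved by invertible affine changes of variable, by multiplication by $Ce^{\kappa x}$ with $C>0$, and by pointwise limits.
\item[(P2)] For bounded continuous probability densities $f$ and $g$,
\[
\det[(f*g)(x_i-y_j)]=\int_{w_1<\dots<w_n}\det[f(x_i-w_k)]\,\det[g(w_k-y_j)]\dd w .
\]
Hence convolution preserves $\mathrm{PF}_n$.
\item[(P3)] Let $G_q$ be a Gamma variable with shape $q$, so that $\E G_q^s=\Gamma(q+s)/\Gamma(q)$. All minors of the density of $\log G_q$, and of a Gaussian density, are strictly positive.
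\item[(P4)] A positive function is in $\mathrm{PF}_2$ if and only if it is log-concave.
\end{enumerate}

For $0<\alpha<1$ and $\beta\ge0$, the Wright function is the Fox--Wright function
\[
\phi(-\alpha,\beta;-t)=\sum_{j\ge0}\frac{(-t)^j}{j!\,\Gamma(\beta-\alpha j)} .
\]
It is nonnegative for $t>0$, and it satisfies (see \cite{FS})
\begin{equation}\label{wright}
\int_0^\infty t^{s-1}\phi(-\alpha,\beta;-t)\dd t=\frac{\Gamma(s)}{\Gamma(\beta+\alpha s)},\qquad \operatorname{Re}s>0 .
\end{equation}

\section{Theoretical Results}\label{sec3}

\subsection{Total Positivity of the Dagum Spectral Density}

For $a\ge0$ and $b\ge1$, define
\begin{equation}\label{N}
N(a,b)=
\begin{cases}
\lceil a\rceil, & a\notin\Z,\\
a+\lfloor b\rfloor, & a\in\Z,\ b\notin\Z,\\
\infty, & a\in\Z,\ b\in\Z .
\end{cases}
\end{equation}
In every case $N(a,b)\ge1$. We consider the determinants
\begin{equation}\label{minors}
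\det\big[\Dhat(z_i/\rho_j)\big]_{i,j=1}^n,\qquad 0<z_1<\dots<z_n,\quad 0<\rho_1<\dots<\rho_n .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge1$. Assume \eqref{range} and put $N=N(2/\delta-\lambda,\,2/\delta)$.
\begin{enumerate}
\item If $n\le N$, all the determinants \eqref{minors} are strictly positive.
\item If $n>N$, the determinants \eqref{minors} take both signs.
\end{enumerate}
If instead $\delta>2$ and $\Dag\in\Phi_d$, then the determinants \eqref{minors} take both signs for every $n\ge2$.
\end{theorem}

The theorem classifies total positivity of each order $n\ge2$ among all valid Dagum models. Within \eqref{range}, and off the resonance curves $\delta(\lambda+k)=2$, $k=0,1,\dots$, order $n$ holds if and only if $\delta(\lambda+n-1)<2$. On these curves the order can be much larger. For example, let $\delta=3/10$. The order is $11$ at $\lambda=5/3$, whereas it is $6$ for slightly smaller $\lambda$ and $5$ for slightly larger $\lambda$. The order is infinite exactly when $2/\delta$ and $\lambda$ are both integers.

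There is a direct interpretation for nested models $\sum_{j=1}^n w_j\Dag(\rho_jr)$, whose spectral density is $\sum_jw_j\rho_j^{-d}\Dhat(z/\rho_j)$. If $n\le N$, the values of this density at any $n$ distinct frequencies determine the weights, for any given distinct scales. If $n>N$, this fails for some scales and frequencies, because \eqref{minors} vanishes somewhere by continuity.

\subsection{Total Positivity of the Wright Function}

The same number governs the Wright function itself.

\begin{theorem}\label{thm:wright}
Let $0<\alpha<1$ and $\beta\ge0$. The function $x\mapsto\phi(-\alpha,\beta;-e^x)$ belongs to $\mathrm{PF}_n$ if and only if
\[
n\le N(\beta/\alpha,\,1/\alpha).
\]
For every larger $n$, its minors of order $n$ take both signs.
\end{theorem}

The case $\beta=0$ is Simon's theorem \cite{Simon16}, and the case $n=2$ is that of Ferreira and Simon \cite{FS}. For fixed $\alpha$ the order tends to infinity with $\beta$, even when $\alpha>1/2$ and the stable kernel has order one.

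\subsection{From Asymptotic Expansions to Inequalities}

For $m\ge1$, denote the remainder in \eqref{high} by
\[
R_m(z)=\Dhat(z)-\sum_{j=0}^{m-1}c_j\,z^{-d-s_j}.
\]

\begin{theorem}\label{thm:high}
Let $d\ge1$ and $m\ge1$, and assume \eqref{range}.
\begin{enumerate}
\item If the open interval $(s_{m-1},s_m)$ contains no even integer, then
\[
(-1)^{m+\lfloor s_{m-1}/2\rfloor}R_m(z)>0\qquad\text{for all }z>0 .
\]
\item Otherwise $R_m$ changes sign exactly once on $(0,\infty)$.
\end{enumerate}
\end{theorem}

In particular, if $(s_{m-1},s_{m+1})$ contains no even integer, then $R_m$ and $R_{m+1}$ have opposite signs. The error $|R_m(z)|$ is then smaller than the first omitted term $|c_m|z^{-d-s_m}$ at every frequency.

At low frequencies there are no exceptional truncations. Put $\omega_d=2\pi^{d/2}/\Gamma(d/2)$ and
\begin{equation}\label{M}
M(s)=2^s\,\frac{\Gamma\big(\frac{d+s}2\big)}{\Gamma\big(\frac d2\big)}\;\Gamma\Big(1+\frac s\delta\Big)\;
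\frac{\Gamma\big(\lambda-\frac s\delta\big)}{\Gamma(\lambda)\,\Gamma\big(1-\frac s2\big)} .
\end{equation}
Let $e_1\le e_2\le\cdots$ be the numbers $\delta,2\delta,3\delta,\dots$ and $d,d+2,d+4,\dots$, merged with repetitions. Let $P_m(z)$ be the sum of the residues of $\omega_d^{-1}M(s)z^{-d-s}$ over the set $\{-e_1,\dots,-e_m\}$. For irrational $\delta$, these residues are the terms of the two Fox--Wright series in \cite[Theorem 3]{FPKM}, arranged by increasing powers of $z$. A repeated value produces a logarithmic term.

\begin{theorem}\label{thm:low}
Let $d\ge1$ and $m\ge1$, and assume \eqref{range}. If $e_m<e_{m+1}$, then
\[
(-1)^m\big(\Dhat(z)-P_m(z)\big)>0\qquad\text{for all }z>0 .
\]
In particular, if $\delta<d$, then
\[
\Dhat(z)<\frac{2^{-\delta}\lambda\,\Gamma(d/2-\delta/2)}{\pi^{d/2}\,\Gamma(\delta/2)}\,z^{\delta-d}\qquad\text{for all }z>0 .
\]
\end{theorem}

The last bound is the asymptote of \cite[Theorem 4]{FPKM}. No lower bound on $\delta$ in terms of $d$ is needed.

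\subsection{The Spectral Bottleneck}

For $\delta\lambda<2$, let $B(z)=z^{d+\delta\lambda}\Dhat(z)/c_0$ be the ratio of the spectral density to its high-frequency asymptote.

\begin{theorem}\label{thm:bump}
Let $d\ge1$, $0<\delta\le2$ and $0<\delta\lambda<2$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\delta(\lambda+1)\le2$;
\item[(ii)] $\log\Dhat(z)$ is a concave function of $\log z$;
\item[(iii)] $B$ is nondecreasing;
\item[(iv)] $B(z)\le1$ for all $z>0$.
\end{enumerate}
When they fail, $B$ increases from $0$ to a maximum larger than $1$ and then decreases to $1$. For fixed $d$ and $\delta$, this maximum tends to infinity as $\delta\lambda\uparrow2$.
\end{theorem}

For $\delta<1$, condition (i) reads
\[
D+H\ge d+1 .
\]
So, in this range, a Dagum field has a bottleneck exactly when it is smoother than self-affinity would prescribe for its Hurst coefficient.

\section{Conclusion}\label{sec4}

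In the range \eqref{range}, the low-frequency formulas of \cite{FPKM} always improve to global inequalities. The high-frequency formulas do so unless an even integer lies strictly between the last retained and the first omitted exponent $s_j$. The first such even integer also fixes the order of total positivity.

The proof of Theorem \ref{thm:main} carries over to the generalized Cauchy covariance $(1+r^\delta)^{-\eta/\delta}$, with $0<\delta\le2$ and $\eta>0$. One sets $\lambda=1$ in \eqref{M} and replaces $\Gamma(1+s/\delta)=\E G_1^{s/\delta}$ by $\E G_{\eta/\delta}^{s/\delta}$. The order is then $\lfloor2/\delta\rfloor$, or infinity if $2/\delta$ is an integer. (That the order is at least this large also follows from \cite{Simon16}.) It depends on the fractal dimension alone, whereas the Dagum order also depends on the tail of the covariance.

For $\delta>2$ we have excluded every order above one. We have not addressed order one in that range, which is the question of validity of the model.

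\appendix
\section{Proofs}

We begin with a Mellin--Barnes representation, a form of the one used in \cite{FPKM}. By Stirling's formula, $M(s)$ decays exponentially as $|\operatorname{Im}s|\to\infty$, uniformly in vertical strips. For real $c$ that is not a pole of $M$, put
\[
f_c(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=c}M(s)e^{-sx}\dd s,\qquad f=f_0 .
\]
This function is real and smooth. Call a maximal open interval of $\R$ without poles of $M$ a \emph{gap}. By Cauchy's theorem, $f_c$ depends only on the gap containing $c$, and $f_c(x)=O(e^{-c'x})$ on $\R$ for each $c'$ in that gap. Fourier inversion then gives $\int e^{sx}f_c(x)\dd x=M(s)$, with absolute convergence, whenever $\operatorname{Re}s$ lies in the gap.

\begin{lemma}\label{lem:mellin}
For $d\ge1$ and $\delta,\lambda>0$, we have $\Dhat(z)=\omega_d^{-1}z^{-d}f(\log z)$.
\end{lemma}

\begin{proof}
The right-hand side defines an integrable radial function on $\R^d$. Let $\varphi(\|\cdot\|)$ be its Fourier transform. We must show that $\varphi=\Dag$.

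Let $X_t$ be a centred Gaussian vector with covariance $2tI$. Then $\E\varphi(\|X_t\|)=\int f(x)\exp(-te^{2x})\dd x$. For $0<\operatorname{Re}u<\min(d,\delta)$, it follows that
\[
\int_0^\infty t^{u/2-1}\,\E\varphi(\|X_t\|)\dd t=\Gamma(u/2)\,M(-u).
\]
Integration by parts and the Beta integral give
\[
\int_0^\infty r^{u-1}\Dag(r)\dd r=\frac{\Gamma(\lambda+u/\delta)\,\Gamma(1-u/\delta)}{u\,\Gamma(\lambda)} .
\]
Since $\|X_t\|$ has the law of $2\sqrt{tG_{d/2}}$,
\[
\int_0^\infty t^{u/2-1}\,\E\Dag(\|X_t\|)\dd t
=2^{1-u}\,\frac{\Gamma\big(\frac{d-u}2\big)}{\Gamma\big(\frac d2\big)}\int_0^\infty r^{u-1}\Dag(r)\dd r=\Gamma(u/2)\,M(-u).
\]
By uniqueness of the Mellin transform, $\int_0^\infty(\varphi-\Dag)(r)\,r^{d-1}e^{-r^2/4t}\dd r=0$ for all $t>0$. Uniqueness of the Laplace transform gives $\varphi=\Dag$.
\end{proof}

Moving the contour and collecting residues yields \eqref{high}, together with
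\begin{align}
R_m(z)&=\omega_d^{-1}z^{-d}f_c(\log z), && s_{m-1}<c<s_m, \label{remhigh}\\
\Dhat(z)-P_m(z)&=\omega_d^{-1}z^{-d}f_c(\log z), && -e_{m+1}<c<-e_m . \label{remlow}
\end{align}

The next lemma is the main step. Write $\vartheta=t\,\mathrm d/\mathrm dt$.

\begin{lemma}\label{lem:paths}
Let $a\ge0$, $b\ge1$ and $a_k=a+kb$. For $m\ge1$, put
\[
F_m(t)=(a_{m-1}-\vartheta)\cdots(a_1-\vartheta)(a_0-\vartheta)\,e^{-t}.
\]
If $n\le N(a,b)$, then all minors of order $n$ of $x\mapsto F_m(e^x)$ are strictly positive.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{wronsk}
\det\big[((-\vartheta)^{j-1}F_m)(t_i)\big]_{i,j=1}^n>0\qquad\text{for }0<t_1<\dots<t_n .
\end{equation}
For a vector $l$ of integers $0\le l_1\le\dots\le l_n$, let
\[
V_l=\det\big[t_i^{l_j}e^{-t_i}\big]_{i,j=1}^n .
\]
This vanishes if two entries of $l$ coincide. Otherwise it is a positive multiple of a generalized Vandermonde determinant, and is positive.

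Let $T_c$ be the operator that applies $c-\vartheta$ in each of the variables $t_1,\dots,t_n$. We have
\[
(c-\vartheta)(t^le^{-t})=(c-l)\,t^le^{-t}+t^{l+1}e^{-t},
\]
so multilinearity in the columns gives
\begin{equation}\label{step}
T_cV_l=\sum_{\varepsilon\in\{0,1\}^n}\Big(\prod_{j:\,\varepsilon_j=0}(c-l_j)\Big)V_{l+\varepsilon}.
\end{equation}
The function $(-\vartheta)^je^{-t}$ is $e^{-t}$ times a monic polynomial of degree $j$. Hence the determinant in \eqref{wronsk} equals $T_{a_{m-1}}\cdots T_{a_0}V_{(0,1,\dots,n-1)}$.

By \eqref{step}, this is a sum over histories of $n$ particles that start at the sites $0,1,\dots,n-1$. At step $k=0,\dots,m-1$, a particle at site $l$ either jumps to $l+1$, with weight $1$, or rests, with weight $a_k-l$. No two particles may occupy the same site. Each history contributes the product of its weights times the positive determinant $V$ of its final configuration. The history in which all particles always jump has weight $1$. To prove \eqref{wronsk}, it therefore suffices to prove the following claim.

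\smallskip
\emph{In a history of nonzero weight, no particle rests at step $k$ on a site larger than $a_k$.}
\smallskip

We give two sufficient conditions for the claim to hold at step $k$.

(A) \emph{$a_k\ge n-1+k$.} Indeed, before step $k$ no particle has passed the site $n-1+k$.

(B) \emph{$a_0,\dots,a_k$ are integers.} We show by induction that, before step $k$, the occupied sites in $[a_k,\infty)$ form a possibly empty block of consecutive integers beginning at $a_k$. This is true for $k=0$, because $a_0\ge0$. Suppose that it is true for $k$. A particle at $a_k$ must jump, since resting has weight zero. By exclusion the whole block must jump, which is the claim at step $k$. Particles below the block reach at most the site $a_k$. So, after the step, the occupied sites in $[a_k+1,\infty)$ form a possibly empty block beginning at $a_k+1$. Since $a_{k+1}\ge a_k+1$, the block property holds for $k+1$ whenever $a_{k+1}$ is an integer.

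Now consider the three cases in \eqref{N}.
\begin{itemize}
\item If $a\notin\Z$, then $a>n-1$, and (A) holds for all $k$.
\item If $a\in\Z$ and $b\notin\Z$, then (B) holds for $k=0$. For $k\ge1$ we have $a_k\ge a+b+k-1\ge n-1+k$, so (A) holds.
\item If $a,b\in\Z$, then (B) holds for all $k$.
\end{itemize}
This proves \eqref{wronsk}.

Finally, fix $x_1<\dots<x_n$ and let $u_i(y)=F_m(e^{x_i-y})$. By \eqref{wronsk}, applied with each order $k\le n$, the Wronskians $W(u_1,\dots,u_k)$ are positive on $\R$. By the classical criterion for Chebyshev systems \cite[Chapter XI, Theorem 1.1]{KS}, positivity of these Wronskians implies $\det[u_i(y_j)]>0$ for all $y_1<\dots<y_n$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $a\ge0$, $b\ge1$ and $q>0$. There is a random variable $Y$ with
\begin{equation}\label{Y}
\E e^{sY}=\frac{\Gamma(q+s)}{\Gamma(q)}\,\frac{\Gamma((a+q)/b)}{\Gamma((a+q+s)/b)},\qquad s\in i\R .
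\end{equation}
If $n\le N(a,b)$ and $g\in\mathrm{PF}_n$ is a bounded continuous probability density, then $x\mapsto\E g(x-Y)$ belongs to $\mathrm{PF}_n$.
\end{lemma}

\begin{proof}
The function $F_m$ is positive by Lemma \ref{lem:paths}, and it is a polynomial times $e^{-t}$. Integration by parts gives
\[
\int_0^\infty t^{s-1}F_m(t)\dd t=\Gamma(s)\prod_{k<m}(a_k+s),\qquad\operatorname{Re}s>0 .
\]
Let $Y_m$ be such that $Y_m+b^{-1}\log m$ has density proportional to $e^{qx}F_m(e^x)$. By Lemma \ref{lem:paths} and (P1), the density of $Y_m$ is in $\mathrm{PF}_n$. Moreover,
\[
\E e^{sY_m}=\frac{\Gamma(q+s)}{\Gamma(q)}\;m^{-s/b}\prod_{k<m}\frac{k+(a+q+s)/b}{k+(a+q)/b}.
\]
By Gauss's product formula, this converges to the right-hand side of \eqref{Y}. L\'evy's continuity theorem provides $Y$, with $Y_m\to Y$ in law. The functions $\E g(x-Y_m)$ are in $\mathrm{PF}_n$ by (P2), and they converge pointwise to $\E g(x-Y)$.
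\end{proof}

The next lemma gives the matching obstruction.

\begin{lemma}\label{lem:obstruction}
Let $L$ be real on the real axis and holomorphic in a half-plane $\operatorname{Re}s>-\epsilon$, where $\epsilon>0$, except for simple poles $0<p_1<p_2<\cdots$ tending to infinity. Suppose that $L$ decays exponentially as $|\operatorname{Im}s|\to\infty$, uniformly in vertical strips. Let
\[
h(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}L(s)e^{-sx}\dd s .
\]
If $L$ has a zero in $(0,p_n)$, then the minors of order $n$ of $h$ take both signs.
\end{lemma}

\begin{proof}
Suppose that these minors are all nonnegative or all nonpositive. We show that
\[
g=\prod_{k<n}\Big(\frac{\mathrm d}{\mathrm dx}+p_k\Big)h
\]
does not change sign. For $n=1$ this is the assumption, so let $n\ge2$. Moving the contour gives
\[
h(x)=\sum_{k<n}\gamma_ke^{-p_kx}+O(e^{-p_nx}),\qquad x\to\infty,
\]
with every $\gamma_k\ne0$. Fix $x_1<\dots<x_n$. Take $y_j=j-T$ for $j<n$, and $y_n=0$. Insert the expansion in the first $n-1$ columns and use multilinearity. Terms that use the same $p_k$ twice vanish. The remaining terms that involve an error column are $o(e^{-(p_1+\dots+p_{n-1})T})$ as $T\to\infty$. Therefore
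\[
e^{(p_1+\dots+p_{n-1})T}\det[h(x_i-y_j)]\longrightarrow
C\,\det\big[e^{-p_1x_i},\dots,e^{-p_{n-1}x_i},h(x_i)\big]_{i=1}^n ,
\]
where $C=\gamma_1\cdots\gamma_{n-1}\det[e^{p_kj}]_{k,j<n}$ is nonzero and does not depend on the $x_i$.

The last determinant thus has a fixed weak sign. Divide it by $\prod_{i<j}(x_j-x_i)$ and let all the $x_i$ tend to $x$. We find that the Wronskian
\[
W(e^{-p_1x},\dots,e^{-p_{n-1}x},h)=W(e^{-p_1x},\dots,e^{-p_{n-1}x})\,g(x)
\]
has a fixed weak sign. The first factor on the right never vanishes, so $g$ does not change sign.

The function $g$ is the inverse transform of $L(s)\prod_{k<n}(p_k-s)$, which is holomorphic for $-\epsilon<\operatorname{Re}s<p_n$. Hence
\[
\int_\R e^{sx}g(x)\dd x=L(s)\prod_{k<n}(p_k-s),\qquad 0\le s<p_n,
\]
with absolute convergence. Evaluating at the zero of $L$ gives $g\equiv0$. Then $L\equiv0$, a contradiction.
\end{proof}

To apply Lemma \ref{lem:obstruction}, we locate the zeros and poles of
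\[
\Lambda(v)=\frac{\Gamma(-v)}{\Gamma((a-v)/b)},\qquad a\ge0,\quad b\ge1 .
\]
The numerator has poles at $0,1,2,\dots$, and the denominator has poles at $a,a+b,a+2b,\dots$. Common points cancel. If $a\notin\Z$, the first zero of $\Lambda$ is $a$, and it is preceded by $\lceil a\rceil$ poles. If $a\in\Z$ and $b\notin\Z$, the first zero is $a+b$. It is preceded by the poles $0,\dots,a+\lfloor b\rfloor$, with $a$ omitted. Two consecutive integers can both be cancelled only if $b=1$ and $a\in\Z$. Thus:
\begin{equation}\label{count}
\begin{gathered}
\text{if $N(a,b)<\infty$, then $\Lambda$ has infinitely many poles,}\\
\text{and exactly $N(a,b)$ of them precede its first zero.}
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $b=2/\delta$ and $a=b-\lambda$. By Lemma \ref{lem:mellin}, the determinants \eqref{minors} are positive multiples of the minors of $f$.

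Assume \eqref{range}, so that $a\ge0$ and $b\ge1$, and let $n\le N$. Take $Y$ from Lemma \ref{lem:limit} with $q=\lambda$. Then $\E e^{-sY/\delta}$ is the last fraction in \eqref{M}. Hence $f$ is the density of the independent sum
\[
\Big(\log2+\tfrac12\log G_{d/2}\Big)+\frac{\log G_1-Y}{\delta}.
\]
Write $f=g_1*g_2$ accordingly. All minors of $g_1$ are strictly positive by (P3). The density $g_2$ is bounded and continuous. It is in $\mathrm{PF}_n$ by (P1) and Lemma \ref{lem:limit}, applied to the density of $-\log G_1$.

Distinct translates of $g_2$ are linearly independent, as their Fourier transforms show. So, for fixed $y_1<\dots<y_n$, the continuous nonnegative function $\det[g_2(w_k-y_j)]$ of $w_1<\dots<w_n$ is not identically zero. Part 1 now follows from (P2).

For part 2, note that on $\operatorname{Re}s>-\min(d,\delta)$ the function $M(s)$ equals $\Lambda(s/\delta-\lambda)$ times a holomorphic function without zeros. By \eqref{count}, Lemma \ref{lem:obstruction} applies to $L=M$ for every $n>N$.

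Finally, let $\delta>2$ and $\Dag\in\Phi_d$. Then $f\ge0$ by Bochner's theorem, and $\delta\lambda\le2$. If $\delta\lambda=2$, then $M$ has no pole in $[0,2+\delta)$. This gives $\int e^{4x}f(x)\dd x=M(4)=0$, which is impossible. So $s_0<2<s_1$, and the zero of $M$ at $2$ is preceded by exactly one positive pole. Here $0<a<b$. Two consecutive integers cannot both lie in $a+b\Z$, for that would give $1\in b\Z$ and then $a\in b\Z$. Hence $M$ has infinitely many positive poles, and Lemma \ref{lem:obstruction} applies for every $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wright}]
Put $a=\beta/\alpha$, $b=1/\alpha$ and $q=1$. By \eqref{wright}, the variable $Y$ of Lemma \ref{lem:limit} has a continuous density proportional to $e^x\phi(-\alpha,\beta;-e^x)$. This density is bounded, because \eqref{Y} decays exponentially on $i\R$ when $b>1$. Let $n\le N(a,b)$. Apply Lemma \ref{lem:limit} with centred Gaussian densities $g$ whose variance tends to zero. By (P1), the density of $Y$ is in $\mathrm{PF}_n$, and so is $\phi(-\alpha,\beta;-e^x)$.

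For $n>N(a,b)$, apply Lemma \ref{lem:obstruction} and \eqref{count} to
\[
L(s)=\Lambda(s-1)=\frac{\Gamma(1-s)}{\Gamma(\beta+\alpha(1-s))} .
\]
This function decays exponentially in vertical strips because $\alpha<1$. By \eqref{wright}, the corresponding $h$ is $e^{-x}\phi(-\alpha,\beta;-e^{-x})$. Reflection and multiplication by an exponential do not affect the set of signs taken by the minors.
\end{proof}

For the remainders we need the following special case of the factorization used in \cite{Simon15,Kw}. We include its short proof. A law is \emph{unimodal} if its distribution function is convex to the left of some point and concave to the right of it. Unimodality is preserved by weak limits and, by Ibragimov's theorem, by convolution with a log-concave density \cite[Chapter 1]{DJ}. Put $E(w)=(1-w)e^w$.

\begin{lemma}\label{lem:unimodal}
Let
\[
U(s)=e^{\kappa s}\,\frac{\prod_\zeta E(s/\zeta)}{\prod_pE(s/p)},\qquad\kappa\in\R,
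\]
where the zeros $\zeta$ and the poles $p$ are nonzero reals with $\sum\zeta^{-2}+\sum p^{-2}<\infty$. Suppose that the zeros are simple and distinct from the poles. Suppose also that there is a pole between any two points of the set formed by $0$ and the zeros. Then $t\mapsto U(it)$ is the characteristic function of a unimodal law.
\end{lemma}

\begin{proof}
Pair each zero $\zeta_i$ with the nearest pole $p_i$ between $\zeta_i$ and $0$. The closed intervals with endpoints $p_i$ and $\zeta_i$ are pairwise disjoint. For finitely many pairs, partial fractions give
\[
\prod_i\frac{1-s/\zeta_i}{1-s/p_i}=\prod_i\frac{p_i}{\zeta_i}+\sum_i\frac{w_i}{1-s/p_i},\qquad
w_i=\Big(1-\frac{p_i}{\zeta_i}\Big)\prod_{l\ne i}\frac{1-p_i/\zeta_l}{1-p_i/p_l}>0 .
\]
This is the moment generating function of a mixture of an atom at $0$ and of exponential laws on the two half-lines. Such a mixture is unimodal about $0$.

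Each unpaired pole contributes a convolution with an exponential density, which is log-concave. The exponential factors contribute translations. Thus the finite partial products of $U$, taken with complete pairs, correspond to unimodal laws. They converge to $U$ on $i\R$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:high} and \ref{thm:low}]
The zeros of $M$ are simple. They are the positive even integers that are not among the $s_j$. Let $2k$ be one of them. Since $s_0\le2$, we have $s_{j-1}<2k<s_j$ for some $j\ge1$. Since $\delta\le2$, both $s_{j-1}$ and $s_j$ lie in $(2k-2,2k+2)$, so both are poles. Hence every zero lies in a gap of the form $(s_{j-1},s_j)$, and it is the only zero in that gap. By the Weierstrass product for $\Gamma$, the functions $U$ below have the product form required in Lemma \ref{lem:unimodal}.

\emph{Gaps without a zero.} Let $c$ lie in such a gap. Choose an integer $K\ge0$ with $q=K+(d+c)/2>0$, and write
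\[
\frac{M(c+s)}{M(c)}=\frac{\Gamma(q+s/2)}{\Gamma(q)}\,U(s).
\]
The Gamma factor only removes poles that come from negative poles of $M$. The poles $s_j$ still separate the zeros from each other and from $c$. So Lemma \ref{lem:unimodal} applies to $U$. It follows that $e^{cx}f_c(x)/M(c)$ is the convolution of a probability law with the density of $\frac12\log G_q$, which is positive everywhere. Therefore $f_c$ has strictly the sign of $M(c)$ on all of $\R$.

\emph{Gaps with a zero.} Take $c$ to be the zero. Lemma \ref{lem:unimodal} applies to
\[
U(s)=\frac{M(c+s)}{s\,M'(c)} .
\]
Since $U$ decays exponentially on $i\R$, it corresponds to a smooth unimodal density $g$. Fourier inversion gives $e^{cx}f_c(x)=-M'(c)\,g'(x)$. Hence $f_c$ changes sign exactly once.

By the first paragraph, the gap containing $(s_{m-1},s_m)$ has a zero if and only if $(s_{m-1},s_m)$ contains an even integer. If it does not, then for $c$ in this interval $\Gamma(\lambda-c/\delta)$ has sign $(-1)^m$, and $\Gamma(1-c/2)$ has sign $(-1)^{\lfloor s_{m-1}/2\rfloor}$. Theorem \ref{thm:high} now follows from \eqref{remhigh}.

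The gap $(-e_{m+1},-e_m)$ has no zero. Exactly $m$ poles, counted with multiplicity, lie between it and the origin, so $M$ has sign $(-1)^m$ on it. Theorem \ref{thm:low} follows from \eqref{remlow}. Its last bound is the case $m=1$, with the residue taken at $s=-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bump}]
We have $B(0+)=0$, because $f$ is bounded, and $B(\infty)=1$ by \eqref{high}. Also $B>0$ by Theorem \ref{thm:main}.

Condition (i) says that $a=2/\delta-\lambda\ge1$. Then $N\ge2$, and (ii) follows from Theorem \ref{thm:main} and (P4). Under (ii), the function $\log B(e^x)$ is concave and has a finite limit as $x\to\infty$, so it is nondecreasing. This is (iii), which implies (iv). If (i) fails, then $s_0<2<s_1$. By Theorem \ref{thm:high}, $R_1$ changes sign, so (iv) fails. This proves the equivalences.

Suppose now that $s_0<2<s_1$. The derivative of $B(e^x)$ is a positive multiple of $e^{s_0x}(f'+s_0f)(x)$. The function $f'+s_0f$ is the inverse transform of $M_1(s)=(s_0-s)M(s)$. Since $M_1$ has no pole in $[0,s_1)$, the contour can be moved to $\operatorname{Re}s=2$. Each zero $2k\ge4$ of $M_1$ is preceded by a pole in $(2k-2,2k)$. So Lemma \ref{lem:unimodal} applies to $M_1(2+s)/(sM_1'(2))$. As in the previous proof, $f'+s_0f$ changes sign exactly once. Thus $B$ first increases and then decreases, and its maximum exceeds $1$ because (iv) fails.

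Finally, fix $d$ and $\delta$, and let $\lambda\uparrow2/\delta$. Then $c_0\downarrow0$. By dominated convergence in the integral defining $f(0)$, the value $\Dhat(1)$ tends to $\widehat{\mathcal D}_{2/\delta,\delta}(1)$, which is positive by Theorem \ref{thm:main}. Hence $B(1)\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMP} Berg, C., Mateu, J. and Porcu, E. (2008). The Dagum family of isotropic correlation functions. \emph{Bernoulli} \textbf{14}, 1134--1149.

\bibitem{DJ} Dharmadhikari, S. and Joag-Dev, K. (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press, Boston.

\bibitem{FPKM} Faouzi, T., Porcu, E., Kondrashuk, I. and Malyarenko, A. (2021). A deep look into the Dagum family of isotropic covariance functions. arXiv:2106.14353.

\bibitem{FS} Ferreira, R. A. C. and Simon, T. (2024). On the log-concavity of the Wright function. \emph{Constr. Approx.} \textbf{60}, 309--338.

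\bibitem{GV} Gessel, I. and Viennot, G. (1985). Binomial determinants, paths, and hook length formulae. \emph{Adv. Math.} \textbf{58}, 300--321.

\bibitem{GS} Gneiting, T. and Schlather, M. (2004). Stochastic models that separate fractal dimension and the Hurst effect. \emph{SIAM Rev.} \textbf{46}, 269--282.

\bibitem{Karlin} Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

\bibitem{KM} Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J. Math.} \textbf{9}, 1141--1164.

\bibitem{KS} Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.

\bibitem{Kw} Kwa\'snicki, M. (2020). A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.} \textbf{373}, 2255--2280.

\bibitem{LT} Lim, S. C. and Teo, L. P. (2009). Gaussian fields and Gaussian sheets with generalized Cauchy covariance structure. \emph{Stochastic Process. Appl.} \textbf{119}, 1325--1356.

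\bibitem{LM} Lohse, D. and M\"uller-Groeling, A. (1995). Bottleneck effects in turbulence: scaling phenomena in $r$ versus $p$ space. \emph{Phys. Rev. Lett.} \textbf{74}, 1747--1750.

\bibitem{PMZP} Porcu, E., Mateu, J., Zini, A. and Pini, R. (2007). Modelling spatio-temporal data: a new variogram and covariance structure proposal. \emph{Statist. Probab. Lett.} \textbf{77}, 83--89.

\bibitem{Simon15} Simon, T. (2015). Positive stable densities and the bell-shape. \emph{Proc. Amer. Math. Soc.} \textbf{143}, 885--895.

\bibitem{Simon16} Simon, T. (2016). Total positivity in stable semigroups. \emph{Constr. Approx.} \textbf{44}, 103--120.

\end{thebibliography}

\end{document}
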